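# ON THE TRADE-OFF BETWEEN SECURITY LEVEL AND INFORMATION LOSS IN POLYNOMIAL-TIME MICROAGGREGATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Microaggregation protects numerical microdata by publishing the centroids of groups of at least $k$ records. Minimizing the resulting information loss is NP-hard, and heuristics respond by keeping $k$ and accepting a greater loss. This paper asks how much of the security level must be given up instead, if the loss is to stay within a factor $1+\delta$ of the optimum for $k$. Here $\delta$ may be zero. For fixed, sufficiently large $\kappa=\min\{k,1/\delta\}$, we give a randomized polynomial-time algorithm that guarantees groups of size $\lfloor(1-o(1))k/\ln\kappa\rfloor$. We show that size $(1+o(1))k/\ln\kappa$ is NP-hard to guarantee when the number of attributes is unbounded. For a fixed number $d$ of attributes, the algorithm stays within the optimal loss itself, in polynomial time for all $k$, with groups of size $\Omega(k/\log(d+1))$.

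**Keywords:** Statistical disclosure control, Microaggregation, Bicriteria approximation, Computational complexity.

## 1 Introduction

Statistical disclosure control weighs the protection of respondents against the usefulness of the released data. In microaggregation, each of these is measured by one number. Let $X$ be a list of $n$ records in $\mathbf Q^d$, and let $k\le n$. A *$k$-partition* divides $X$ into any number of groups, each with at least $k$ records. Every record is replaced by the centroid $\bar x_C$ of its group $C$. The security level is $k$, and the least possible information loss is

$$OPT_k=\min_{P\text{ a $k$-partition}}\ \sum_{C\in P}SSE(C),\qquad SSE(C)=\sum_{x\in C}\|x-\bar x_C\|^2. \tag{1}$$

Problem (1) is polynomially solvable for $d=1$ [10]. Oganian and Domingo-Ferrer [17] proved it NP-hard in the plane for $k=3$, and Thaeter and Reischuk [19] extended this to every $k\ge4$. An approximation with ratio $O(k^3)$ is given in [6].

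In [17], hardness is offered as the justification for heuristics, which keep the security level and give up information. A statistical office with a fixed budget for information loss needs the opposite compromise. We therefore ask: *for which $\ell$ can one efficiently find an $\ell$-partition that loses no more, or barely more, than the best $k$-partition?*

### 1.1 Our contribution

We allow a loss of $(1+\delta)OPT_k$ with $\delta\ge0$, and read $1/0$ as $\infty$. Our results cover three situations.

- **Fixed small $\delta>0$.** A level of about $k/\ln(1/\delta)$ is attainable in randomized time polynomial in $n$, $d$ and $k$. For every fixed $k\ge1/\delta$ and unbounded $d$, an asymptotically higher level is NP-hard.
- **$\delta=0$ and fixed large $k$.** For unbounded $d$, the threshold is $(1\pm o(1))k/\ln k$.
- **$\delta=0$ and fixed $d$.** Level $\Omega(k/\log(d+1))$ is attainable in randomized polynomial time for all $k$. In the planar setting of [17], the optimal loss can thus be matched with a constant fraction of the security level. We do not claim that this dependence on $d$ is optimal.

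These results differ from the bicriteria results that we know in the literature. Lower bounds on cluster sizes were relaxed for facility location in [8, 13]. The closest work is that of Arutyunova and Schmidt [1], who treat sums of squares and lose a constant factor in both size and cost. Makarychev et al. [14] reach cost ratio $1+\delta$ for unconstrained clustering by using $O(\log(1/\delta))$ times as many clusters. This controls the average group size but not the smallest one. The approximation scheme in [3] takes time exponential in the number of groups.

Our algorithm rounds a linear program. Independent rounding leaves too many groups undersized, so we correlate the choices with the Gram–Schmidt walk [5, 11]. This is in the spirit of Bansal's rounding [4], but we can afford only a factor $1+o(1)$ in the exponent of the tail bounds. We then charge the rounding error to the *squared mean* distance within a group rather than to its mean squared distance. This is what gives zero extra loss in fixed dimension.

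### 1.2 Plan of this paper

Section 2 collects known facts. Section 3 proves the algorithmic result and then the hardness result. Section 4 concludes.

## 2 Background

**Proposition 1 (standard identities).**
Let weights $w_x\ge0$ have total $W>0$ and weighted centroid $\bar x$. Then, for every point $c$,
$$\sum w_x\|x-c\|^2=\sum w_x\|x-\bar x\|^2+W\|c-\bar x\|^2 .$$
For a group $C$,
$$SSE(C)=\sum_{x\in C}\|x\|^2-\frac1{|C|}\sum_{x,x'\in C}\langle x,x'\rangle .$$
If $|C|\ge2$, $\sigma^2=SSE(C)/(|C|-1)$ and $H$ is a uniformly random $h$-subset of $C$, then
$$E\,SSE(H)=(h-1)\sigma^2,\qquad E\|\bar x_H-\bar x_C\|^2=(1/h-1/|C|)\sigma^2 .$$

**Proposition 2 (Harshaw/Sävje/Spielman/Zhang [11]).**
Given vectors $b_1,\dots,b_m$ of norm at most 1, the Gram–Schmidt walk produces in polynomial time random signs $\sigma_i=\pm1$ of mean zero such that
$$E\exp\Big\langle u,\sum_i\sigma_ib_i\Big\rangle\le\exp(\|u\|^2/2)\quad\text{for every vector }u .$$

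The walk uses only the inner products of the $b_i$, which will be rational below.

**Definition 1.**
A *label cover* instance consists of a biregular bipartite graph with sides $U,W$, label sets $\Sigma,\Sigma'$, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge $uw$. Labels $a$ on $u$ and $b$ on $w$ *satisfy* that edge if $\pi_{uw}(a)=b$.

**Proposition 3 (PCP theorem and Raz [18]; for biregularity see Feige [7]).**
There is a constant $c_0$ such that the following is NP-hard for every fixed $\gamma\in(0,1/2)$. Given a label cover instance whose degrees and label sets have size at most $\gamma^{-c_0}$, distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\gamma$ of them.

## 3 Main results

### 3.1 The attainable security level

**Theorem 1.**
For every $\varepsilon\in(0,1)$ there is $\kappa_0$ such that the following holds for all integers $\kappa\ge\kappa_0$ and all $\delta\ge0$. Given $X$ and $k$ with $\min\{k,d,1/\delta\}\le\kappa$, a randomized algorithm returns a partition into groups of size at least
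$$\lfloor(1-\varepsilon)k/\ln\kappa\rfloor .$$
With probability at least $1/2$, its loss is at most $(1+\delta)OPT_k$. The running time is a polynomial in the input size multiplied by $n^{O(\kappa)}$ if $\min\{k,1/\delta\}\le\kappa$, and by $\kappa^{O(\kappa)}$ if $d\le\kappa$.

The proof needs two lemmas. In both, $\beta\in(0,1/40]$ is rational, $B=2\lceil3/\beta^2\rceil$, and $t$ is an integer that is sufficiently large in terms of $\beta$.

A *fractional partition* is a family of $s$-sets of records with positive weights, such that the sets containing any given record have total weight 1. Make $Bt$ copies of each set and call them *items*. Item $i$ inherits a set $C_i$ and a weight $y_i\le1$. For a family $A$ of items, put
$$\mu(A)=\frac1{Bt}\sum_{i\in A}y_i .$$
The items containing a given record then have $\mu=1$.

We *draw* each item $i$ independently with probability $y_i$, and then *select* some of the drawn items. Let $N_A$ be the number of selected items in $A$, and $N(x)$ the number of selected items containing $x$. The *load* of item $j$ is $\omega_j=\frac1s\sum_{x\in C_j}N(x)$.

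**Lemma 1.**
The selection can be made in randomized polynomial time so that, for every item $j$ and every family $A$:

(a) $\Pr[j\text{ selected}\mid j\text{ drawn}]\le(1+\beta)/B$.

(b) $\Pr[N_A=0]\le e^{-(1-4\beta)t\mu(A)}$. This also holds conditionally on $j$ being drawn, if $j\notin A$.

(c) $\Pr[N(x)<(1-3\beta)t\mid j\text{ drawn}]\le2e^{-\beta^2t/2}$ for $x\in C_j$.

(d) $\Pr[\omega_j>(1+4\beta)t\mid j\text{ drawn}]\le2e^{-2t}$.

**Proof:**
Each drawn item walks on $\{0,\dots,B\}$ for $R=\lceil B^2/\beta\rceil$ rounds. It starts at 1, moves by $\pm1$ in each round, and stops on reaching 0 or $B$. It is selected if its final position is at least $B/2$. The indicator of selection lies between
$$F^-(S)=\max\{0,2S/B-1\}\quad\text{and}\quad F^+(S)=\min\{1,2S/B\},$$
evaluated at the final position $S$.

Let $F^\pm_r(S)$ be the expectation of $F^\pm$ after $R-r$ steps of a simple random walk started at $S$ and absorbed at $0$ and $B$. Backward induction gives $0\le F_r^\pm(S+1)-F_r^\pm(S)\le2/B$. A walk started at 1 keeps mean position 1 and has expected absorption time $B-1$. Since $F^\pm(S)=S/B$ at both endpoints, Markov's inequality gives
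$$|F_0^\pm(1)-1/B|\le(B-1)/R\le\beta/B. \tag{2}$$

Suppose item $i$ is at position $S$, with $0<S<B$, after round $r$, and moves by $\sigma_i$. Then
$$F^\pm_{r+1}(S+\sigma_i)=F_r^\pm(S)+\sigma_i\Delta_i^\pm ,$$
where $\Delta_i^\pm\in[0,2/B]$ does not depend on $\sigma_i$.

Let $v_i$ be the indicator vector of $C_i$ divided by $\sqrt s$, and let $e_i$ be orthonormal vectors indexed by the items. In each round we obtain the signs by applying Proposition 2 to the vectors
$$b_i=\big(\sqrt{1-\beta}\,e_i,\ \sqrt\beta\,(B\Delta_i^+/2)\,v_i\big)$$
of the moving items. This augmentation is the device of [11]. Conditionally on the past, for all reals $a_i,a$ and every item $j$,
$$E\exp\sum_i a_i\sigma_i\le\exp\frac{\sum_i a_i^2}{2(1-\beta)}, \tag{3}$$
$$E\exp\Big(a\sum_i\sigma_i\Delta_i^+\langle v_i,v_j\rangle\Big)\le\exp\frac{2a^2}{\beta B^2}. \tag{4}$$

The value of $F_r^+$ at the position of a drawn item is a martingale, so (2) gives (a).

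For (d), note that $\omega_j$ is the sum of $\langle v_i,v_j\rangle$ over the selected items $i$. Bounding selection by $F^+$ gives
$$\omega_j\le\frac{1+\beta}B\sum_{i\text{ drawn}}\langle v_i,v_j\rangle+M,$$
where $M$ is the total of $\sum_i\sigma_i\Delta_i^+\langle v_i,v_j\rangle$ over all rounds.

The terms with $i\ne j$ in the displayed sum are independent, lie in $[0,1]$, and have total mean at most $Bt$. By Chernoff's bound, their sum exceeds $(1+\beta)Bt$ with probability at most $e^{-\beta^2Bt/3}\le e^{-2t}$. By (4), $Ee^{aM}\le e^{4a^2/\beta^2}$ for any set of drawn items. Hence $M>\beta t$ has probability at most $e^{-\beta^4t^2/16}\le e^{-2t}$. Outside these two events, $\omega_j\le(1+4\beta)t$. This proves (d).

For (b) and (c), put $\theta=1-2\beta$ and take $0<\tau\le1-\beta$. Let $G_r$ be the product of $(1-\tau F_r^-(S_i))^\theta$ over the drawn items of $A$, where $S_i$ is the position after round $r$. In one round, the factor of a moving item is multiplied by
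$$(1-z_i\sigma_i)^\theta=(1-z_i^2)^{\theta/2}\exp(-\theta\sigma_i\operatorname{artanh}z_i),$$
where $0\le z_i\le2/(\beta B)\le\beta/3$. By (3), the expected multiplier of $G_r$ is at most
$$\exp\sum_i\Big(-\frac{\theta z_i^2}2+\frac{\theta^2\operatorname{artanh}^2z_i}{2(1-\beta)}\Big).$$
This is at most 1, because $\operatorname{artanh}z\le z/(1-z^2)$ and $(1-z_i^2)^2\ge1-\beta\ge\theta/(1-\beta)$. So $G_r$ is a supermartingale.

An unselected item has final factor 1, so $G_R\ge(1-\tau)^{\theta N_A}$. Using (2), the inequality $(1-u)^\theta\le1-\theta u$ and the independence of the draws, we get
$$E(1-\tau)^{\theta N_A}\le EG_0\le\exp\big(-\theta\tau(1-\beta)t\mu(A)\big). \tag{5}$$
Conditioning on the draw of an item outside $A$ does not affect this argument.

Taking $\tau=1-\beta$ gives (b). For (c), take $\tau=\beta$ and let $A$ consist of the items other than $j$ that contain $x$. Then $t\mu(A)\ge t-1/B$. Markov's inequality and (5) bound the probability in (c) by
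$$2\exp\Big(\theta\beta t\Big[\frac{1-3\beta}{1-\beta}-(1-\beta)\Big]\Big)\le2e^{-\beta^2t/2}.$$
QED

Now let $Z$ be a finite set of candidate centers. For $c\in Z$, let $r(c)$ be the distance from $c$ to its $\lceil s/2\rceil$-th nearest record. Let $p(x,c)$ be a rational number between $r(c)(\|x-c\|+r(c))$ and twice that quantity. For $\lambda>0$, consider the linear program
$$\min\sum_{x,c}a_{xc}\big(\|x-c\|^2+\lambda p(x,c)\big) \tag{6}$$
subject to
$$\sum_ca_{xc}=1,\qquad\sum_xa_{xc}=sz_c,\qquad0\le a_{xc}\le z_c .$$
We call $\sum a_{xc}\|x-c\|^2$ the *cost* of a solution and $\sum a_{xc}p(x,c)$ its *penalty*.

**Lemma 2.**
Suppose $\lambda\ge5e^{-(1-4\beta)t}$. A solution of (6) can be rounded, in randomized polynomial time, to a partition into groups of size at least $\lfloor(1-9\beta)s/t\rfloor$. The expected loss is at most the objective value of the solution.

**Proof:**
For $z_c>0$, the vector $(a_{xc}/z_c)_x$ lies in $[0,1]^n$ and has sum $s$. Write it as a convex combination of at most $n+1$ indicator vectors of $s$-sets, and multiply the coefficients by $z_c$. Together these sets form a fractional partition in which each set carries a center. Apply Lemma 1, and let $c_j$ be the center of item $j$. A selected item is *kept* if its load is at most $(1+4\beta)t$.

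*Opening centers.* First open the centers of the kept items. Then scan the centers with $z_c>0$ in order of increasing $r(c)$, as in Mettu and Plaxton [15]. Open $c$ if no open center lies within distance $2r(c)$ of it. Afterwards, every scanned $c$ has an open center within distance $2r(c)$. A center $c$ opened during the scan is farther than $2r(c)$ from every other open center.

*A fractional assignment.* Put $\eta=5\beta$. Each record $x$ sends mass $(1-\eta)/N(x)$ to $c_j$ for each kept item $j$ containing $x$. It sends the rest of its unit mass, which is at least $\eta$, to a nearest open center.

By convexity, the center of a kept item $j$ receives at least
$$\sum_{x\in C_j}\frac{1-\eta}{N(x)}\ge\frac{(1-\eta)s}{\omega_j}\ge\frac{(1-9\beta)s}t .$$
A center opened during the scan is the unique nearest open center of at least $s/2$ records. It therefore receives at least $\eta s/2\ge s/t$.

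Transportation polytopes are integral. So we can find an integral assignment of no greater cost in which every open center receives at least $\lfloor(1-9\beta)s/t\rfloor$ records. Replacing centers by centroids does not increase the cost. It remains to bound the expected cost of the fractional assignment.

*The cost of one record.* Fix $x$ and consider only items containing it. Write $d_j=\|x-c_j\|$, $\mu_j=\mu(\{j\})$ and $N=N(x)$. Define a random probability distribution $\alpha$ on these items:

- If $N\ge1$, spread mass $1-\eta$ uniformly over the selected items, and put mass $\eta$ on a selected item with least $d_j$.
- If $N=0$, let $\alpha=\mu$.

For every $j$, some open center lies within squared distance $(d_j+2r(c_j))^2\le d_j^2+4p(x,c_j)$ of $x$. If $j$ is kept, then $c_j$ itself is open. So the cost of $x$ is at most
$$\sum_j\alpha_jd_j^2+4\sum_{j\text{ selected, not kept}}p(x,c_j)+4\cdot\mathbf 1[N=0]\sum_j\mu_jp(x,c_j).$$
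By (d) and (b), the last two terms have total expectation at most
$$\big(8Bte^{-2t}+4e^{-(1-4\beta)t}\big)\sum_j\mu_jp(x,c_j)\le\lambda\sum_j\mu_jp(x,c_j).$$

We claim that $E\sum_j\alpha_jd_j^2\le\sum_j\mu_jd_j^2$. Summing over $x$ will then finish the proof. Let $A$ consist of the items whose $d_j$ is at most some threshold, and let $A'$ consist of the others. It suffices to show that $E\,\alpha(A')\le\mu(A')$.

1. *Suppose $\mu(A)<\eta/2$.* By (b),
$$E\,\alpha(A)\ge\eta\big(1-e^{-t\mu(A)/2}\big)\ge\mu(A).$$
The second inequality follows from concavity, since it holds at $\mu(A)=0$ and at $\mu(A)=\eta/2$.

2. *Suppose $\mu(A)\ge\eta/2$.* Sum (a) and (c) over $j\in A'$, using $\sum_{j\in A'}y_j=Bt\mu(A')$. This gives
$$E\Big[\frac{N_{A'}}N;\,N\ge1\Big]\le\mu(A')\Big(\frac{1+\beta}{1-3\beta}+2Bte^{-\beta^2t/2}\Big).$$
By the conditional form of (b),
$$\Pr[N_A=0,\ N_{A'}\ge1]\le Bt\mu(A')e^{-\eta t/4}.$$
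The event $N=0$ contributes at most $e^{-t/2}\mu(A')$. Finally, $(1-\eta)(1+\beta)/(1-3\beta)\le1-\beta$. Adding the three contributions gives $E\,\alpha(A')\le\mu(A')$ for large $t$.

This proves the claim. QED

**Proof of Theorem 1:**
We take a rational $\varepsilon<1/4$ and prove the statement with $4\varepsilon$ in place of $\varepsilon$. We may assume $\delta\le1$. We may also assume $k\ge\ln\kappa$, since otherwise singletons will do. Put
$$s=\lfloor(1-\varepsilon)k\rfloor,\qquad\beta=\frac\varepsilon{10},\qquad\lambda=\frac{\varepsilon^2}{2000\kappa},\qquad t=\Big\lceil\frac{\ln(5/\lambda)}{1-4\beta}\Big\rceil .$$
For large $\kappa$ we have $s\ge(1-2\varepsilon)k$ and $t\le(1+\varepsilon)\ln\kappa$. So Lemma 2 gives the required group size.

We will choose $Z$ so that (6) has value at most $(1+\delta-\nu)OPT_k$, where $\nu=\varepsilon^2/(32\kappa n)$. By Markov's inequality, one rounding then has loss at most $(1+\delta)OPT_k$ with probability at least $\nu/2$. The best of $\lceil2/\nu\rceil$ roundings is as required.

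We build a solution of (6) from *pieces*. A piece consists of a center $c$, a weight $z$ and a vector $w\in[0,1]^n$ with sum $s$. It adds $z$ to $z_c$ and $zw_x$ to $a_{xc}$. Let $m_c=\frac1s\sum_xw_x\|x-c\|$. At least half of the mass of $w$ lies at distance $r(c)$ or more from $c$, so $r(c)\le2m_c$. Hence the penalty of the piece satisfies
$$\sum_xzw_xp(x,c)\le12zs\,m_c^2 . \tag{7}$$
We treat each group $G$ of an optimal $k$-partition separately, and write $g=|G|\ge k$.

*Case 1: $\min\{k,1/\delta\}\le\kappa$.* Put $h=\min\{s,2\kappa\}$. As in Inaba, Katoh and Imai [12], let $Z$ consist of the centroids of all $h$-subsets of $X$. Choose a uniformly random $s$-subset $C$ of $G$, and let $c$ be the centroid of a uniformly random $h$-subset of $C$. Each outcome gives a piece, whose weight is $g/s$ times its probability. By Proposition 1, these pieces cost at most $\rho\,SSE(G)$, where
$$\rho=\frac{1+1/h-2/s}{1-1/k}.$$

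If $k\le\kappa$, then $h=s$ and $\rho\le1-(1/s-1/k)\le1-\varepsilon/\kappa$. If $\delta\ge1/\kappa$, then $\rho\le1+1/(2\kappa)$. Either way, $\rho\le1+\delta-\varepsilon/\kappa\le2$.

By (7) and the Cauchy–Schwarz inequality, the penalty is at most 12 times the cost. The objective value is therefore at most
$$(\rho+24\lambda)OPT_k\le(1+\delta-\nu)OPT_k .$$

*Case 2: $d\le\kappa$.* For each record $y$ and each power of two $b$, put into $Z$ the points of the grid $y+\frac{\varepsilon b}{4d}\mathbf Z^d$ within $\ell_\infty$-distance $3b$ of $y$. Each such grid contributes at most $(24d/\varepsilon+1)^d$ points. We will need $b$ to approximate the mean distance of a group from its centroid. If nonzero, that distance and its inverse are at most exponential in a polynomial of the input size. So polynomially many values of $b$ suffice.

Place the origin at $\bar x_G$, and let $m=\frac1g\sum_{x\in G}\|x\|$. If $m=0$, one piece centered at a record of $G$ has zero cost and zero penalty. So assume $m>0$.

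By Khintchine's inequality, a random $u\in\{\pm d^{-1/2}\}^d$ satisfies $E|\langle x,u\rangle|\ge\|x\|/\sqrt{3d}$. Fix a unit vector $u$ with
$$\frac1g\sum_{x\in G}|\langle x,u\rangle|\ge\frac m{\sqrt{3d}} .$$
Let $\xi_x$ be half the difference between $\operatorname{sign}\langle x,u\rangle$ and the average of that sign over $G$. Then $|\xi_x|\le1$ and $\sum_{x\in G}\xi_x=0$.

We use two pieces of weight $g/(2s)$, with vectors
$$w_x^\pm=\frac sg(1\pm\varepsilon\xi_x)\in[0,1]\qquad(x\in G).$$
Their weighted centroids are $\pm c$, where $c=\frac\varepsilon g\sum_{x\in G}\xi_xx$. Projecting on $u$ for the lower bound, we get
$$\frac{\varepsilon m}{2\sqrt{3d}}\le\|c\|\le\varepsilon m .$$

Take $y\in G$ with $\|y\|\le m$, and $b$ with $b\le m<2b$. The corresponding grid has points within $\varepsilon b/(8\sqrt d)\le\|c\|/2$ of $c$ and of $-c$, and these points belong to $Z$. Use them as the two centers. By Proposition 1, the two pieces cost at most
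$$SSE(G)-\tfrac34g\|c\|^2\le SSE(G)-\frac{\varepsilon^2gm^2}{16\kappa}.$$

For each piece, the mean distance in (7) is at most $(1+\varepsilon)m+\frac32\varepsilon m\le2m$. So their total penalty is at most $48gm^2$, and they contribute at most
$$SSE(G)-\frac{\varepsilon^2gm^2}{32\kappa}$$
to the objective. Since $gm^2=(\sum_{x\in G}\|x\|)^2/g\ge SSE(G)/n$, the objective value is at most $(1-\nu)OPT_k$.

In both cases, the bound on the running time follows from the size of $Z$. QED

### 3.2 A higher level is NP-hard

**Theorem 2.**
For every $\varepsilon>0$ there is $\kappa_0$ such that the following holds for all fixed $k$ and $\delta\ge0$ with $\kappa=\min\{k,1/\delta\}\ge\kappa_0$. Let $\ell=\lceil(1+\varepsilon)k/\ln\kappa\rceil$. Given records in $\{0,1\}^d$, with $d$ part of the input, and a number $T$, it is NP-hard to distinguish $OPT_k\le T$ from $OPT_\ell>(1+\delta)T$.

Hence, unless NP = RP, no randomized polynomial-time algorithm improves the leading constant of Theorem 1 in the case $\kappa=\min\{k,1/\delta\}$.

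The reduction in [17] starts from exact cover. We need a gap version of exact cover in which any two sets have a small intersection. The construction below follows Feige [7], in the form given by Moshkovitz [16], with parameters in the range used by Trevisan [20]. To make intersections small, we split each set at random into many copies. A similar idea appears in Guruswami and Lee [9].

**Lemma 3.**
Let $0<\varepsilon<1/10$. For all sufficiently large fixed $\kappa$ and every fixed integer $k\ge\kappa$, there is $Q\le(\ln\kappa)^{O_\varepsilon(1)}$ for which the following is NP-hard. We are given a set system on $n$ elements, in which each element lies in at most $Q$ sets and any two sets share at most $Q$ elements. We must distinguish between:

(i) Some sets of the system, each of size at least $k$, partition the elements.

(ii) Every family of at most $(1-5\varepsilon)(n/k)\ln\kappa$ sets leaves at least $\frac\varepsilon4\kappa^{-1+\varepsilon}n$ elements uncovered.

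**Proof:**
Put $q=\lceil2/\varepsilon\rceil$, $L=q\ln\kappa$ and $\gamma=\varepsilon/(qL)^2$. Take an instance from Proposition 3.

A *site* is a tuple $(w;u_1,\dots,u_q)$, where $w\in W$ and the $u_p$ are neighbors of $w$, with repetitions allowed. Write $\pi_p=\pi_{u_pw}$. By biregularity, each $u\in U$ occupies the same number $\Lambda$ of (site, position) pairs. Both $\Lambda$ and $|\Sigma|$ are at most $(\ln\kappa)^{O_\varepsilon(1)}$. Put
$$K=\lceil(1+\varepsilon)qk/\Lambda\rceil,\qquad I=K^4 .$$

*The elements of a site.* Each site receives $KI$ elements of its own. Each element independently gets a uniformly random map $\zeta:\Sigma'\to[q]$ and independent uniform indices $\iota(p,a)\in[I]$, for $p\in[q]$ and $a\in\Sigma$. The *local set* $(p,a,i)$ consists of the elements with $\zeta(\pi_p(a))=p$ and $\iota(p,a)=i$. We require three properties.

1. Every local set has at least $K/((1+\varepsilon)q)$ elements. The mean size is $K/q$, so this fails with probability at most $q|\Sigma|I\,e^{-\Omega(\varepsilon^2K/q)}$.
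2. Any two local sets share at most two elements. An element lies in both with probability at most $I^{-2}$. So this fails with probability at most $(q|\Sigma|I)^2(K/I)^3=(q|\Sigma|)^2/K$.
3. If a family of local sets misses a random element with probability $P\ge\kappa^{-1+\varepsilon}$, then it misses at least $PKI/2$ of the elements. This fails with probability at most $2^{q|\Sigma|I}\exp(-\kappa^{-1+\varepsilon}KI/8)$.

Since $K\ge\kappa/(\ln\kappa)^{O_\varepsilon(1)}$, all three bounds tend to zero as $\kappa$ grows. So a suitable outcome exists. It has constant size and can be found by exhaustive search, which makes the reduction deterministic.

*The sets.* For $u\in U$, $a\in\Sigma$ and $i\in[I]$, the set $(u,a,i)$ is the union of the local sets $(p,a,i)$ over all sites and positions with $u_p=u$. These $\Lambda$ local sets are disjoint, so the union has at least $k$ elements. An element lies in at most $q|\Sigma|$ sets, and two sets share at most $2\Lambda^2$ elements. Let $Q$ be the larger of these two numbers. The total number of elements is
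$$n=|U|\Lambda KI/q\le(1+2\varepsilon)k|U|I .$$

*If all edges can be satisfied,* say by labels $a(u)$ and $b(w)$, take all the sets $(u,a(u),i)$. An element of the site $(w;u_1,\dots,u_q)$ lies in exactly one of them, namely the one given by $p=\zeta(b(w))$ and $i=\iota(p,a(u_p))$. So (i) holds.

*If no labeling satisfies more than a fraction $\gamma$,* consider a family of the size allowed in (ii). Let $y(u,a)$ be the fraction of indices $i$ for which it contains $(u,a,i)$, and let $Y(u)=\sum_ay(u,a)$. The average of $Y$ over $U$ is at most $(1-3\varepsilon)\ln\kappa$. Call a site *light* if
$$\sum_pY(u_p)\le(1-2\varepsilon)q\ln\kappa .$$
By Markov's inequality, at least a fraction $\varepsilon$ of the sites are light. In a light site, every $Y(u_p)$ is at most $L$.

For a site and a label $b\in\Sigma'$, put
$$f_p(b)=1-\prod_{a:\pi_p(a)=b}(1-y(u_p,a)),\qquad f(b)=\sum_pf_p(b).$$
Note that $f_p(b)\le\sum_{a:\pi_p(a)=b}y(u_p,a)$. A random element of the site is missed with probability
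$$P=\prod_b(1-f(b)/q).$$

Now label each $u$ at random, giving label $a$ probability at least $y(u,a)/L$ whenever $Y(u)\le L$. Label each $w$ by projecting an independent sample of the label of a random neighbor. This satisfies an expected fraction at most $\gamma$ of the edges. Therefore, over a random site,
$$E\Big[\mathbf 1_{\text{light}}\sum_{p\ne p'}\sum_bf_p(b)f_{p'}(b)\Big]\le q^2L^2\gamma=\varepsilon .$$

If some $f(b)$ exceeds 2, the double sum is at least $f(b)^2-f(b)>2$. So at least a fraction $\varepsilon/2$ of the sites are light and have $f(b)\le2$ for all $b$. At each such site,
$$P\ge\exp\Big(-\frac{\sum_bf(b)}{q-2}\Big)\ge\exp\Big(-\frac{1-2\varepsilon}{1-\varepsilon}\ln\kappa\Big)\ge\kappa^{-1+\varepsilon}.$$
Property 3 now gives (ii). QED

**Proof of Theorem 2:**
After rescaling $\varepsilon$, it suffices to treat $\ell\ge k/((1-5\varepsilon)\ln\kappa)$ with $\varepsilon<1/10$. Take a set system from Lemma 3. As in the reduction of [2], let the record of an element be its incidence vector, with one attribute for each set. Put
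$$T=\sum_x\|x\|^2-n\le Qn,\qquad\Phi(C)=\frac1{|C|}\sum_{x,x'\in C}\langle x,x'\rangle .$$
By Proposition 1, a partition has loss
$$T+\sum_C\big(|C|-\Phi(C)\big). \tag{8}$$

In case (i), use the sets of the exact cover as groups. Any two members of a group have inner product at least 1. So $\Phi(C)\ge|C|$, and $OPT_k\le T$.

In case (ii), consider any $\ell$-partition. For each group $C$, choose a set $S_C$ containing as many of its members as possible. Let $M=|C\cap S_C|$ and $o(C)=|C|-M$. We claim that
$$|C|-\Phi(C)\ge\frac{o(C)}{2Q}-2Q^3 . \tag{9}$$

An inner product $j$ satisfies $j\le\mathbf 1[j\ge1]+\binom j2$. For a fixed record $x$, the sum of $\binom{\langle x,x'\rangle}2$ over all $x'$ is at most $\binom Q2Q$. So (9) follows once we find $o(C)|C|/(2Q)-Q^2|C|$ ordered pairs in $C$ with inner product zero.

- If $M<|C|/(2Q)$, each member shares a set with at most $QM<|C|/2$ members. This gives at least $|C|^2/2$ such pairs.
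- If $M\ge|C|/(2Q)$, each member outside $S_C$ shares a set with at most $Q^2$ members of $S_C$. This gives at least $o(C)(M-Q^2)$ such pairs.

Either count is enough, and (9) is proved.

There are at most $n/\ell$ groups, so (ii) applies to the sets $S_C$. It gives $\sum_Co(C)\ge\frac\varepsilon4\kappa^{-1+\varepsilon}n$. By (8), (9) and $1/\ell\le(\ln\kappa)/\kappa$, the loss is at least
$$T+\frac n\kappa\Big(\frac{\varepsilon\kappa^\varepsilon}{8Q}-2Q^3\ln\kappa\Big).$$
Since $Q$ is polylogarithmic in $\kappa$, this exceeds $T+Qn/\kappa\ge(1+\delta)T$ for large $\kappa$. QED

## 4 Conclusions

The hardness of optimal microaggregation can be paid for in security instead of information, and the price is logarithmic. For unbounded dimension and large fixed $\kappa=\min\{k,1/\delta\}$, staying within $1+\delta$ of the optimal loss costs a factor $(1\pm o(1))\ln\kappa$ in the security level. The algorithm is randomized, and the factor is optimal unless NP = RP. In any fixed dimension $d$, a factor $O(\log(d+1))$ suffices with no extra loss, whatever the value of $k$.

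The constants in our proofs are large, so the results give no useful guarantee for small values such as $k=3$ or $4$. We have not determined the best factor in fixed dimension. Nor have we determined what polynomial time can achieve for $\delta=0$ when both $k$ and $d$ are unbounded.
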